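# THE CURSE OF DIMENSION FOR BREGMAN MONOTONE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations of an operator $T$ needed to reach a relative fixed point residual $\varepsilon$ by a deterministic algorithm with unlimited memory whose evaluation points are Bregman monotone with respect to $\operatorname{Fix}T$. Consider first the energy on $\mathbb R^N$, $N\ge2$. If $\varepsilon\le10^{-6N}$, the count lies between $c\,2^{N/2}/\varepsilon$ and $CN4^N/\varepsilon$, both for $\mathfrak B$-class operators and for firmly nonexpansive operators. If $N\ge C\ln^3(2/\varepsilon)$, it is of order $\varepsilon^{-2}$ for the class $\mathfrak B$, so that plain iteration is optimal, while for firmly nonexpansive operators it lies between $c\,\varepsilon^{-4/3}$ and $CN^{2/3}\varepsilon^{-4/3}$. Without monotonicity, $O(N\ln(2/\varepsilon))$ evaluations suffice. The lower bounds extend to every Legendre function on a reflexive space that has a nondegenerate $C^2$ restriction to a small $N$-dimensional disk in the interior of its domain.

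**Key words.** $\mathfrak B$-class operator, Bregman monotone, Fejér monotone, firmly nonexpansive operator, Legendre function, oracle complexity, self-contracted curve

**AMS subject classifications.** 90C25, 90C60, 47H05, 47H09

## 1. Introduction.

Let $f$ be a Legendre function on a reflexive Banach space $\mathcal X$, set $U=\operatorname{int}\operatorname{dom}f$, and let $D(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$. A sequence $(x_k)$ in $U$ is *Bregman monotone*, or *$D$-monotone*, with respect to a nonempty set $S\subset U$ if $D(z,x_{k+1})\le D(z,x_k)$ for all $z\in S$ and all $k$. For the energy $f=\|\cdot\|^2/2$ on a Hilbert space, this is Fejér monotonicity.

Bauschke, Borwein, and Combettes [1] built a general theory of algorithms on this property and on two classes of operators, of which we consider only the single-valued members. Set
$$H(x,u)=\{y\in\mathcal X\mid\langle y-u,\nabla f(x)-\nabla f(u)\rangle\le0\}.$$
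An operator $T\colon U\to U$ belongs to $\mathfrak B$ if $\operatorname{Fix}T\subset H(x,Tx)$ for every $x\in U$. It belongs to the subclass $\mathfrak F$ of *$D$-firm* operators if
$$(\forall x,y\in U)\quad\langle Tx-Ty,\nabla f(Tx)-\nabla f(Ty)\rangle\le\langle Tx-Ty,\nabla f(x)-\nabla f(y)\rangle .$$
For the energy, $\mathfrak F$ consists of the firmly nonexpansive operators.

The basic quantitative estimate of [1] is that the iteration $x_{k+1}=Tx_k$ satisfies
$$(\forall z\in\operatorname{Fix}T)\quad\sum_kD(Tx_k,x_k)\le D(z,x_0)\tag{1.1}$$
(see [1, Prop. 4.13]). We ask how much can be gained over (1.1) by relaxation, extrapolation, surrogate half-spaces, memory, or any other device that preserves $D$-monotonicity.

**Definition 1.1.** Let $\mathfrak C\in\{\mathfrak F,\mathfrak B\}$, $x_0\in U$, $r>0$, and $\varepsilon\in\,]0,1]$. An *instance* is an operator $T\in\mathfrak C$ with a fixed point $z$ such that $D(z,x_0)\le r^2/2$. An *algorithm* is a deterministic rule, which may depend on $f,\mathfrak C,x_0,r,\varepsilon$, that computes $x_{k+1}\in U$ from $x_0,Tx_0,\dots,x_k,Tx_k$. It is *$D$-monotone* if, on every instance, its orbit is $D$-monotone with respect to $\operatorname{Fix}T$. We denote by $\nu_{\mathfrak C}(\varepsilon)$ the least $n\ge1$ such that, for every $(x_0,r)$, some $D$-monotone algorithm achieves on all instances
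$$\min_{0\le k<n}D(Tx_k,x_k)\le\varepsilon^2r^2/2.\tag{1.2}$$

For the energy, (1.2) asks for $\|x_k-Tx_k\|\le\varepsilon r$. By (1.1),
$$\nu_{\mathfrak F}(\varepsilon)\le\nu_{\mathfrak B}(\varepsilon)\le\lceil\varepsilon^{-2}\rceil.\tag{1.3}$$

In Hilbert spaces, (1.1) goes back to Brézis and Lions [2], and its order is attained by the proximal point algorithm in the plane [7]. That example concerns a single algorithm. If monotonicity is dropped, Halpern's iteration handles $\mathfrak F$ with $O(1/\varepsilon)$ evaluations [10, 11]. This is exactly optimal in dimension of order $1/\varepsilon$ [15], and the optimal fixed-step methods have been classified [18]. The classical $\varepsilon^{-2}$ bound for nonsmooth problems [13] requires dimension of order $\varepsilon^{-2}$, and the lower bound for Bregman methods in [5] uses a specially designed kernel in a dimension that grows linearly with the number of steps. In low dimension such information-based arguments cannot give large bounds, since the center of gravity method needs only $O(N\ln(2/\varepsilon))$ evaluations. Exponential behavior is known for particular methods with memory, notably Kelley's [14, section 3.3.2].

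Our purpose is to show that monotonicity itself has a cost that is exponential in the dimension, until a ceiling is reached. For the energy on $\mathbb R^N$, $N\ge2$, we obtain the following bounds, where $c$ and $C$ are absolute constants.

| Range | $\nu_{\mathfrak F}(\varepsilon)$ | $\nu_{\mathfrak B}(\varepsilon)$ |
|---|---|---|
| $\varepsilon\le10^{-6N}$ | between $c\,2^{N/2}/\varepsilon$ and $CN4^N/\varepsilon$ | between $c\,2^{N/2}/\varepsilon$ and $CN4^N/\varepsilon$ |
| $N\ge C\ln^3(2/\varepsilon)$ | between $c\,\varepsilon^{-4/3}$ and $CN^{2/3}\varepsilon^{-4/3}$ | between $c\,\varepsilon^{-2}$ and $\lceil\varepsilon^{-2}\rceil$ |

The exponents change when $N$ is of order $\ln(1/\varepsilon)$. The lower bounds hold for every $f$ satisfying the local smoothness requirement of Condition 2.1. Thus (1.1) cannot be improved on $\mathfrak B$, beyond a constant factor, already in polylogarithmic dimension. On $\mathfrak F$, for the energy and in the same dimensions, it can be improved to the exponent $4/3$ and no further.

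The lower bounds force the algorithm to follow a long curve on a sphere, an idea that originates in Hundal's example [9]. Our curves are *self-contracted*: the distance to any later point decreases along them. The lengths of such curves are studied in [3, 8, 12], and nested helices are used for a relaxed notion in [4]. We recall exponential upper and lower bounds on these lengths being attributed to unpublished work of Angel, Merchán Rodríguez, and Nazarov. Accordingly, no novelty is claimed for the length estimates in Example 3.2 and Theorem 5.2. The contribution is the resulting bounds for all monotone algorithms, together with the exponent $4/3$.

**Guide to the paper.** Section 2 shows that a monotone algorithm cannot move away from any point that may still be a solution. Section 3 constructs the curves. In section 4, algorithms are tied to these curves, first in a Euclidean model and then for Bregman distances, which yields Theorem 4.6. Section 5 contains the algorithms behind the upper bounds.

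## 2. Notation, assumptions, and basic facts.

**2.1. Standing assumptions.** Throughout, $\mathcal X$ is reflexive and $f$ is Legendre in the sense of [1, Def. 2.2]. In particular, $f$ is Gâteaux-differentiable and strictly convex on $U$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\mu=1/100$.

**Condition 2.1.** There exist $z\in U$ and an $N$-dimensional subspace $V\subset\mathcal X$ such that $V\ni v\mapsto f(z+v)$ is $C^2$ near $0$ with a positive definite Hessian at $0$.

This holds on $\mathbb R^N$ for the energy and for the Boltzmann–Shannon, Burg, and Fermi–Dirac entropies. It holds for every $N$ for $\|\cdot\|^2/2$ and $\|\cdot\|^p/p$ on $\ell_p$ and $L_p[0,1]$, $1<p<\infty$: take $V$ spanned by disjointly supported vectors and let $z$ be their sum.

**2.2. Cited results.** We use the following facts.

- If $A$ is maximal monotone, $0\in\operatorname{ran}A$, and $\operatorname{dom}A\subset U$, then $R_A=(\nabla f+A)^{-1}\circ\nabla f$ belongs to $\mathfrak F$ [1, Prop. 3.8(iv) and Cor. 3.14(ii)].
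- The sum of two maximal monotone operators on $\mathcal X$ is maximal monotone if the domain of one meets the interior of the domain of the other [16].
- A convex body $Q\subset\mathbb R^N$ satisfies $\operatorname{vol}(Q-Q)\le4^N\operatorname{vol}Q$ [17].
- An affine function that is nonnegative on a convex body in $\mathbb R^N$ has mean at least $1/(N+1)$ times its maximum (the Minkowski–Radon inequality).

**2.3. Points that may still be solutions.**

**Lemma 2.2.** *Let $(x_k)$ be the orbit of a $D$-monotone algorithm on an instance $T$. Suppose that $w\in U$ satisfies $D(w,x_0)\le r^2/2$ and*
$$(\forall i\le k)\quad\langle w-Tx_i,\nabla f(x_i)-\nabla f(Tx_i)\rangle<0.\tag{2.1}$$
*Then $D(w,x_{k+1})\le D(w,x_k)$.*

*Proof.* It suffices to find $T'\in\mathfrak C$ that fixes $w$ and agrees with $T$ at $x_0,\dots,x_k$. Indeed, $T'$ is then an instance on which the algorithm produces the same $x_0,\dots,x_{k+1}$.

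Let $\mathfrak C=\mathfrak B$. By (2.1), $x_i\ne Tx_i$ and $x_i\ne w$ for $i\le k$. Set $T'x=w$ for $x\notin\{x_0,\dots,x_k\}$. Then $\operatorname{Fix}T'=\{w\}$ and $T'\in\mathfrak B$.

Let $\mathfrak C=\mathfrak F$. The pairs $(Tx_i,\nabla f(x_i)-\nabla f(Tx_i))$, $i\le k$, together with $(w,0)$, form a monotone set. Extend it to a maximal monotone operator $A_0$. Choose a closed convex set $Q\subset U$ whose interior contains $w,Tx_0,\dots,Tx_k$, and let $A$ be the sum of $A_0$ and the normal cone operator of $Q$. By section 2.2, $T'=R_A$ has the required properties. ∎

## 3. Helices.

**3.1. Definition and properties.** Let $\Psi(t)=\sum_{j=1}^Mb_j\sin\omega_jt$, where $b_j>0$ and $0<\omega_j\le1$. Set $\psi=\Psi/\Psi'(0)$ and
$$\gamma(t)=\Psi'(0)^{-1/2}\Big(\sqrt{b_j/\omega_j}\;e^{\mathrm i\omega_jt}\Big)_{1\le j\le M}\in\mathbb C^M=\mathbb R^{2M}.$$
Then $\gamma(t)=e^{t\Omega}\gamma(0)$, where $\Omega$ is skew and $\|\Omega\|\le1$. Direct computation gives
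$$\|\gamma\|^2=\frac1{\Psi'(0)}\sum_j\frac{b_j}{\omega_j},\qquad\|\gamma'\|=1,\qquad\|\gamma''\|\le1,$$
$$\langle\gamma(t)-\gamma(a),\gamma'(t)\rangle=\psi(t-a),\qquad\psi'(t)=\langle\gamma'(t),\gamma'(0)\rangle .\tag{3.1}$$
Moreover, $\psi'\le1$ everywhere and $\psi'(t)\ge\cos t$ for $|t|\le1$. Consequently, for $0<\eta\le1$,
$$\sin\eta\le\|\gamma(t+\eta)-\gamma(t)\|\le\eta.\tag{3.2}$$

**Definition 3.1.** Let $\Lambda\ge1$. The curve $\gamma$ is a *$(\Lambda,R)$-helix* if $\|\gamma\|\le R$ and $\psi\ge\mu$ on $[1,\Lambda]$.

**3.2. Examples.** We need long helices in small balls and in low dimension.

**Example 3.2.** *Let $\kappa=10^6$ and let $m\ge0$ be an integer. There is a $(\kappa^m,2(\kappa/2)^m)$-helix in $\mathbb R^{2m+2}$.*

*Proof.* Take $\Psi(t)=\sum_{i=0}^m(\kappa/4)^i\sin(t/\kappa^i)$. Then $1\le\Psi'(0)\le4/3$ and $\|\gamma\|^2\le2(\kappa/2)^{2m}$. With $\operatorname{sinc}u=(\sin u)/u$,
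$$\Psi(t)/t=\sum_{i=0}^m4^{-i}\operatorname{sinc}(t/\kappa^i).$$
Given $t\in[1,\kappa^m]$, choose $j\le m$ with $\kappa^{j-1/2}\le t\le\kappa^{j+1/2}$. Since $|\operatorname{sinc}u|\le1/u$, the terms $i<j$ total at least $-0.005\cdot4^{-j}$. If $j<m$, term $j$ is at least $-0.22\cdot4^{-j}$, term $j+1$ is at least $0.249\cdot4^{-j}$, and later terms are positive. If $j=m$, term $j$ is at least $0.84\cdot4^{-j}$. In both cases $\Psi(t)\ge0.024\cdot4^{-j}t\ge0.024$. ∎

**Example 3.3.** *Let $d\ge34$ and $m\ge1$ be integers. There is a $(d^m,(17d)^{m/2})$-helix in $\mathbb R^{2m(d-1)}$.*

*Proof.* Let $F(t)=\sin^2(dt/2)/(d\sin^2(t/2))$ be the Fejér kernel and set
$$S(t)=\sum_{l=1}^{d-1}\Big(1-\frac ld\Big)\frac{\sin lt}l=\frac12\Big(\int_0^tF-t\Big).$$
Since $F\ge0$ and $\int_0^\pi F=\pi$, we have $|S|\le\pi/2$. Furthermore,
$$\int_0^{1/d}F\ge\operatorname{sinc}^2(1/2)>0.9\qquad\text{and}\qquad\int_{1/2}^\pi F\le\frac2d\cot\frac14<1.$$
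These bounds give $S\ge1/5$ on $[1/d,1/2]$ and on $[1/2,1]$, respectively. Also, $S\ge0$ on $[0,1/d]$.

Take $\Psi(t)=\sum_{i=0}^{m-1}17^iS(t/d^{i+1})$. If $j<m$ and $d^j\le t\le d^{j+1}$, then
$$\Psi(t)\ge\frac{17^j}5-\frac\pi2\cdot\frac{17^j}{16}\ge\frac1{10}.$$
Finally, $\Psi'(0)=\frac{d-1}{2d}\sum_{i<m}(17/d)^i\in[0.48,1]$, and therefore
$$\|\gamma\|^2\le\frac{\pi^2}{6\cdot0.48}\sum_{i<m}17^id^{i+1}\le(17d)^m.\qquad∎$$

**Example 3.4.** *For every $\Lambda\ge1$ there is a $(\Lambda,6\sqrt\Lambda)$-helix in dimension at most $C\ln^3(2\Lambda)$.*

*Proof.* Set $\lambda=\ln(2\Lambda)$. Draw $\omega_1,\dots,\omega_M$ independently with density $1/(\lambda\omega)$ on $[1/(2\Lambda),1]$, and take $b_j=\lambda/M$. The sine integral $\operatorname{Si}$ is at least $\operatorname{Si}(1)>0.94$ on $[1,+\infty[$. Hence, for $t\in[1,\Lambda]$,
$$\mathsf E\,\Psi(t)=\operatorname{Si}(t)-\operatorname{Si}\big(t/(2\Lambda)\big)>0.44 .$$
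By Hoeffding's inequality, $\Psi(t)<0.3$ has probability at most $\exp(-M/(103\lambda^2))$. Likewise, since $\mathsf E\,\Psi'(0)\in[1/2,1]$, the event $\Psi'(0)\notin[1/4,2]$ has probability at most $2\exp(-M/(8\lambda^2))$. By Markov's inequality, $\sum b_j/\omega_j>8\Lambda$ has probability at most $1/4$.

Take $M=\lceil C\lambda^3\rceil$ with $C$ large. With positive probability, the last two events fail and $\Psi\ge0.3$ at each of the at most $20\Lambda$ points $1+i/20$ of $[1,\Lambda]$. Then $|\Psi'|\le2$ gives $\Psi\ge0.2$ on $[1,\Lambda]$. Thus $\psi\ge0.1$ there, and $\|\gamma\|^2\le32\Lambda$. ∎

## 4. Lower bounds.

In sections 4.1–4.4, $\gamma$ is a $(\Lambda,R)$-helix in a Euclidean space $V$, and $0<\eta\le\mu$. We write $\phi_\xi(t)=\|\xi-\gamma(t)\|^2/2$.

**4.1. Runs.** The following notion is the Euclidean form of Lemma 2.2. The numbers $e_k$ will account for displacements outside of $V$.

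**Definition 4.1.** Let $L\colon V\to2^V$ and consider a family $(\xi_k,y_k,e_k)_{0\le k<n}$ with $y_k\in L\xi_k$, $e_k\ge0$, $\xi_0=\gamma(0)$, and $e_0=0$. A point $\gamma(t)$ is a *witness at step $k$* if $\langle\gamma(t)-y_i,\xi_i-y_i\rangle<0$ for all $i\le k$. The family is a *run of $L$* if, for every $k<n-1$ and every witness $\gamma(t)$ at step $k$,
$$\phi_{\xi_{k+1}}(t)+e_{k+1}\le\phi_{\xi_k}(t)+e_k.\tag{4.1}$$

**4.2. A linear firmly nonexpansive model.** Set $L_{\mathfrak F}=(\operatorname{Id}+e^{\eta\Omega})/2$.

**Proposition 4.2.** *If $8n\eta\le\Lambda$ and $16n\eta^2\le\mu^2$, then every run of $L_{\mathfrak F}$ of length $n$ satisfies $\|\xi_k-y_k\|>\eta/3$ for all $k<n$.*

*Proof.* Since $e^{\eta\Omega}$ is orthogonal and shifts $\gamma$ by $\eta$,
$$\langle\gamma(t)-y_i,\xi_i-y_i\rangle=\tfrac12\big(\phi_{\xi_i}(t-\eta)-\phi_{\xi_i}(t)\big).\tag{4.2}$$
We construct numbers $a_k\ge\eta$ such that, with $\Phi_k=\phi_{\xi_k}(a_k)+e_k$,

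(a) $\phi_{\xi_i}'>0$ on $]a_k-\eta,\Lambda]$ for every $i\le k$;

(b) $\Phi_k+\eta a_k/4\le2(k+1)\eta^2$.

Note that (b) implies $a_k\le\Lambda$ and $\Phi_k\le\mu^2/8$. Since $\phi'_{\xi_0}=\psi$, we may take $a_0=\eta$.

Suppose that $a_k$ has been constructed, with $k<n-1$, and write $\phi=\phi_{\xi_{k+1}}$. By (a) and (4.2), $\gamma(a_k)$ is a witness at step $k$. Hence
$$\phi(a_k)+e_{k+1}\le\Phi_k,$$
and so $\zeta=\xi_{k+1}-\gamma(a_k)$ has norm at most $\mu/2$. By (3.1),
$$\phi'(t)=\psi(t-a_k)-\langle\zeta,\gamma'(t)\rangle .$$
It follows that $\phi'>0$ on $[a_k+1,a_k+\Lambda]$, that $\phi''\ge1/2$ on $[a_k-1,a_k+1]$, and that $\phi''\le2$ everywhere.

If $\phi'(a_k-\eta)\ge0$, then $a_{k+1}=a_k$ satisfies (a) and (b). Otherwise $\phi'$ has a zero $s\in\,]a_k-\eta,a_k+1[$ and is positive on $]s,a_k+\Lambda]$. Set $a_{k+1}=s+\eta$, so that (a) holds, and put $\Delta=a_{k+1}-a_k>0$. The bounds on $\phi''$ yield
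$$\phi(a_{k+1})\le\phi(s)+\eta^2\le\phi(a_k)-\tfrac14(\Delta-\eta)^2+\eta^2 .$$
Since $(\Delta-\eta)^2\ge\eta\Delta-5\eta^2/4$, we get $\Phi_{k+1}+\eta\Delta/4\le\Phi_k+2\eta^2$. This proves (b).

Finally, $\|\xi_k-\gamma(a_k)\|\le\mu/2$ and $\|\operatorname{Id}-e^{\eta\Omega}\|\le\eta$. Thus (3.2) gives $2\|\xi_k-y_k\|\ge\sin\eta-\eta\mu/2>2\eta/3$. ∎

**4.3. A model for the class $\mathfrak B$.** Set $J=\lfloor\Lambda/\eta\rfloor$, $w_j=\gamma(j\eta)$, and $u_j=w_{j+1}-w_j$. The vectors $u_j$ have a common length $\ell\ge\sin\eta$. For $0\le j<l\le J$ and $t=(l-j-1)\eta$,
$$\langle u_j,w_l-w_{j+1}\rangle=\int_0^\eta\big(\psi(t+s)-\psi(s)\big)\,ds\ge0.\tag{4.3}$$
The inequality holds because $\psi$ increases on $[0,1]$, $\psi\le\mu$ on $[0,\eta]$, and $\psi\ge\mu$ on $[1,\Lambda]$.

Put $\beta_j(\xi)=\langle u_j,w_{j+1}-\xi\rangle/\ell^2$, so that
$$\phi_\xi((j+1)\eta)-\phi_\xi(j\eta)=\ell^2\big(\beta_j(\xi)-1/2\big).\tag{4.4}$$
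Call $j\in\{0,\dots,J\}$ an *index* of $\xi$ if $\beta_i(\xi)\le1/4$ for all $i<j$ and either $j=J$ or $\beta_j(\xi)\ge1/4$. Every point has an index. Let $L_{\mathfrak B}\xi$ consist of the points $\xi+u_j/8$ for the indices $j<J$ of $\xi$, together with $w_J$ if $J$ is an index. The graph of $L_{\mathfrak B}$ is closed. If $j<J$ is an index and $y=\xi+u_j/8$, then (4.3) gives
$$(\forall l\in\{j+1,\dots,J\})\quad\langle u_j,w_l-y\rangle\ge\ell^2/8.\tag{4.5}$$
The same inequality holds for $l=j$ when $\beta_j(\xi)>2$.

**Proposition 4.3.** *If $8n\eta\le\Lambda$, then every run of $L_{\mathfrak B}$ of length $n$ satisfies $\|\xi_k-y_k\|>\eta/9$ for all $k<n$.*

*Proof.* Set $\Phi_k(j)=\phi_{\xi_k}(j\eta)+e_k+\ell^2j/4$. We construct integers $0=a_{-1}\le a_0\le\cdots\le J$ such that $w_{a_k},\dots,w_J$ are witnesses at step $k$ and $\Phi_k(a_k)\le7(k+1)\ell^2/4$.

At step $k$, write $a=a_{k-1}$. We have $\Phi_k(a)\le7k\ell^2/4$, trivially if $k=0$ and by (4.1) otherwise. Let $j$ be an index of $\xi_k$ that produces $y_k$.

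If $j<a$, take $a_k=a$ and use (4.5). If $j\ge a$, then (4.4) yields $\Phi_k(j)\le\Phi_k(a)$, whence $j\le7k<J$. Take $a_k=j$ if $\beta_j(\xi_k)>2$, and $a_k=j+1$ otherwise. In the latter case, (4.4) gives $\Phi_k(j+1)\le\Phi_k(j)+7\ell^2/4$. The witness property follows from (4.5) and the sentence after it.

In all cases $j<J$, and so $\|\xi_k-y_k\|=\ell/8>\eta/9$. ∎

**4.4. Passage to Bregman distances.**

**Proposition 4.4.** *Suppose that Condition 2.1 holds with $N$ at least the dimension of the helix. Let $\mathfrak C\in\{\mathfrak F,\mathfrak B\}$ and $n=\nu_{\mathfrak C}(\varepsilon)$. Then some run of $L_{\mathfrak C}$ of length $n$ satisfies $\min_{k<n}\|\xi_k-y_k\|\le3R\varepsilon$.*

*Proof.* Shrink the subspace $V$ of Condition 2.1 to the dimension of the helix. Give it the scalar product defined by the Hessian, identify it with its dual, and place the helix in it. For $v\in V$ and $x\in U$, set
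$$g(v)=D(z+v,z),\qquad[x]=(\nabla f(x)-\nabla f(z))|_V .$$
Then $[z+v]=\nabla g(v)=v+o(\|v\|)$ and
$$D(z+v,x)=D(z,x)+g(v)-\langle v,[x]\rangle .$$
For $\delta>0$, associate with $x$ the quantities $\xi=[x]/\delta$ and $e=\delta^{-2}D(z,x)-\|\xi\|^2/2$. As $\delta\downarrow0$,
$$\delta^{-2}D(z+\delta w,x)=\tfrac12\|w-\xi\|^2+e+o(1),\tag{4.6}$$
where the error does not depend on $x$ and is uniform for bounded $w\in V$.

*Step 1: the operators.* For small $\delta$ we construct $T_\delta\in\mathfrak C$ with a fixed point $z+\delta\bar w$, where $\|\bar w\|\le R$, and with the following property. Uniformly over the points $x$ with $\|\xi\|\le4R$,
$$T_\delta x=z+\delta y,\quad\text{where }y\in V\text{ and }\operatorname{dist}(y,L_{\mathfrak C}\xi)=o(1).\tag{4.7}$$

For $\mathfrak F$, the operator $L_{\mathfrak F}$ is invertible and $A=L_{\mathfrak F}^{-1}-\operatorname{Id}$ is skew. Let $B$ be a small closed ball about $0$ in $V$. Set $T_\delta x=z+v$, where $v\in B$ solves
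$$(\forall v'\in B)\quad\langle v'-v,\nabla g(v)+Av-[x]\rangle\ge0.$$
This variational inequality has a unique solution, because $\nabla g+A$ is continuous and strictly monotone on the compact convex set $B$. Adding the inequalities for two points shows that $T_\delta$ is $D$-firm. It fixes $z$, so we take $\bar w=0$. The derivative of $\nabla g+A$ at $0$ is $L_{\mathfrak F}^{-1}$, and (4.7) follows from the inverse function theorem.

For $\mathfrak B$, take $\bar w=w_J$. If $\|\xi\|\le4R$, select an index $j$ of $\xi$. If $j<J$, set
$$T_\delta x=z+(\nabla g)^{-1}\big(\delta(\xi+u_j/8)\big),\tag{4.8}$$
using the local inverse of $\nabla g$. In all other cases set $T_\delta x=z+\delta w_J$. Then (4.7) holds.

Points treated by (4.8) are not fixed, since $[T_\delta x]\ne[x]$. By (4.3), $\beta_j(w_J)\le0$ for all $j<J$, so $J$ is the only index of the points near $w_J$. Hence $\operatorname{Fix}T_\delta=\{z+\delta w_J\}$ for small $\delta$. In case (4.8), (4.5) gives
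$$\langle z+\delta w_J-T_\delta x,\nabla f(x)-\nabla f(T_\delta x)\rangle\le-\delta^2\big(\ell^2/64+o(1)\big)<0 .$$
In the other cases the left-hand side vanishes. Thus $T_\delta\in\mathfrak B$.

*Step 2: bounded orbits.* Take $x_0^\delta=z+\delta\gamma(0)$ and $r=3R\delta$. Then $\xi_0^\delta\to\gamma(0)$, and (4.6) with $w=\gamma(0)$ gives $e_0^\delta\to0$. Consequently,
$$\|w\|\le R\quad\Rightarrow\quad\delta^{-2}D(z+\delta w,x_0^\delta)\le2R^2+o(1).\tag{4.9}$$
In particular, $T_\delta$ is an instance for small $\delta$. Let $(x_k^\delta)$ be its orbit under a $D$-monotone algorithm that achieves (1.2).

Monotonicity and (4.9) yield $\delta^{-2}D(z+\delta\bar w,x_k^\delta)\le2R^2+o(1)$. If $\xi_k^\delta\neq\bar w$, let $w$ be the point at distance $R$ from $\bar w$ in the direction of $\xi_k^\delta$. Subtracting (4.6) for $w$, whose left-hand side is nonnegative, we obtain
$$R\|\xi_k^\delta-\bar w\|-R^2/2\le2R^2+o(1).$$
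Hence $\|\xi_k^\delta\|\le4R$ for small $\delta$. Taking $w=\bar w$ and $w=\xi_k^\delta$ in (4.6) shows that $e_k^\delta$ is bounded above and that $e_k^\delta\ge-o(1)$.

*Step 3: the limit.* Along a sequence $\delta\downarrow0$ we have, for all $k<n$, that $\xi_k^\delta\to\xi_k$, $e_k^\delta\to e_k\ge0$, and $(T_\delta x_k^\delta-z)/\delta\to y_k$. By (4.7) and closedness of the graph, $y_k\in L_{\mathfrak C}\xi_k$. Moreover,
$$\delta^{-2}\langle z+\delta\gamma(t)-T_\delta x_i^\delta,\nabla f(x_i^\delta)-\nabla f(T_\delta x_i^\delta)\rangle\to\langle\gamma(t)-y_i,\xi_i-y_i\rangle .$$
If $\gamma(t)$ is a witness at step $k$, this limit and (4.9) show that Lemma 2.2 applies to $z+\delta\gamma(t)$ for small $\delta$. By (4.6), its conclusion becomes (4.1). The limit family is therefore a run. Finally,
$$\delta^{-2}D(T_\delta x_k^\delta,x_k^\delta)\to\tfrac12\|y_k-\xi_k\|^2+e_k,$$
and (1.2) gives the claim. ∎

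**4.5. The main lower bounds.**

**Corollary 4.5.** *Suppose that Condition 2.1 holds and that there is a $(\Lambda,R)$-helix in dimension at most $N$. Then*
$$\nu_{\mathfrak F}(\varepsilon)\ge\min\Big\{\frac{\Lambda}{80R\varepsilon},\frac{\mu^2}{(40R\varepsilon)^2}\Big\}.\tag{4.10}$$
*If $27R\varepsilon\le\mu$, then also*
$$\nu_{\mathfrak B}(\varepsilon)\ge\frac{\Lambda}{216R\varepsilon}.\tag{4.11}$$

*Proof.* If (4.10) fails, then $n=\nu_{\mathfrak F}(\varepsilon)$ and $\eta=10R\varepsilon$ satisfy the hypotheses of Proposition 4.2, including $\eta\le\mu$. This contradicts Proposition 4.4. For (4.11), use Proposition 4.3 with $\eta=27R\varepsilon$. ∎

**Theorem 4.6.** *Suppose that Condition 2.1 holds with $N\ge2$, and let $\varepsilon\in\,]0,1]$.*

(i) *If $\varepsilon\le10^{-6N}$, then $\nu_{\mathfrak B}(\varepsilon)\ge\nu_{\mathfrak F}(\varepsilon)\ge c\,2^{N/2}/\varepsilon$.*

(ii) *For every $\sigma>0$ there are $c_\sigma,C_\sigma>0$, depending only on $\sigma$, such that $N\ge C_\sigma\ln(2/\varepsilon)$ implies*
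$$\nu_{\mathfrak F}(\varepsilon)\ge c_\sigma\varepsilon^{-4/3+\sigma}\qquad\text{and}\qquad\nu_{\mathfrak B}(\varepsilon)\ge c_\sigma\varepsilon^{-2+\sigma}.$$

(iii) *If $N\ge C\ln^3(2/\varepsilon)$, then $\nu_{\mathfrak F}(\varepsilon)\ge c\,\varepsilon^{-4/3}$ and $\nu_{\mathfrak B}(\varepsilon)\ge c\,\varepsilon^{-2}$.*

*Proof.* When $\Lambda R\varepsilon\le1$, (4.10) gives $\nu_{\mathfrak F}(\varepsilon)\ge c\Lambda/(R\varepsilon)$.

(i) Use Example 3.2 with $m=\lfloor N/2\rfloor-1$. Then $\Lambda R\le10^{6N}$ and $\Lambda/R=2^{m-1}$.

(ii) Use Example 3.3, where $\Lambda/R=(d/17)^{m/2}$. For $\mathfrak F$, take the largest $m$ such that $\Lambda R\varepsilon\le1$. For $\mathfrak B$, take the largest $m$ such that $27R\varepsilon\le\mu$. In both cases $m\le\ln(1/\varepsilon)$, so the dimension is at most $2d\ln(1/\varepsilon)$. The resulting bounds have the form $c_d\,\varepsilon^{-1-\theta}$, with
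$$\theta=\frac{\ln(d/17)}{\ln(17d^3)}\qquad\text{and}\qquad\theta=\frac{\ln(d/17)}{\ln(17d)},$$
respectively. These numbers tend to $1/3$ and $1$ as $d\to\infty$. If no $m\ge1$ is admissible, then $\varepsilon$ is bounded below in terms of $d$, and it suffices to decrease $c_d$.

(iii) Use Example 3.4 with $\Lambda=\varepsilon^{-2/3}$ in (4.10), and with $\Lambda=(\mu/(162\varepsilon))^2$ in (4.11). If the latter number is less than $1$, the claim follows from $\nu_{\mathfrak B}\ge1$. ∎

## 5. Upper bounds.

In this section $\mathcal X=\mathbb R^N$ and $f=\|\cdot\|^2/2$. We denote by $P_K$ the projector onto a closed convex set $K$. For a given instance, $z$ is a fixed point with $\|z-x_0\|\le r$. A Fejér monotone orbit stays in the ball of center $z$ and radius $r$.

**5.1. The class $\mathfrak B$.** The first algorithm is the familiar one that retains all half-spaces.

**Algorithm 5.1.** Set $K_k=\bigcap_{i\le k}H(x_i,Tx_i)$ and $x_{k+1}=P_{K_k}x_k$.

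**Theorem 5.2.** *$\nu_{\mathfrak B}(\varepsilon)\le\lceil2(N+1)4^N/\varepsilon\rceil$.*

*Proof.* We adapt the mean width argument of [12]. Algorithm 5.1 is Fejér monotone because $\operatorname{Fix}T\subset K_k$. Its steps $u_k=x_{k+1}-x_k$ satisfy $\|u_k\|\ge\|x_k-Tx_k\|$. It therefore suffices to prove that, for every $n$,
$$\sum_{k<n}\|u_k\|\le2(N+1)4^Nr.\tag{5.1}$$

Let $B$ be the unit ball and set $m_k(\theta)=\min_{k\le l\le n}\langle\theta,x_l\rangle$ for $\theta\in B$. This quantity is nondecreasing in $k$, and its total increase is at most $2r$.

Fix $k<n$ with $u_k\ne0$. Let $E$ be the cone generated by $u_k$ and the vectors $x_l-x_{k+1}$, $k<l\le n$. These generators have nonnegative scalar products with one another. For $u_k$ and $x_l-x_{k+1}$, this follows from $x_l\in K_k$. For $k<l\le l'$, it follows from $\|x_{l'}-x_l\|\le\|x_{l'}-x_{k+1}\|$. Thus $E$ is contained in its dual cone $E^*$.

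Set $Q=E^*\cap B$. Moreau's decomposition with respect to $E^*$ and $-E$ yields $B\subset Q-Q$. Hence $\operatorname{vol}Q\ge4^{-N}\operatorname{vol}B$. For $\theta\in Q$,
$$m_{k+1}(\theta)-m_k(\theta)=\langle\theta,u_k\rangle\ge0 .$$
Since $u_k/\|u_k\|\in Q$, the mean of this function over $Q$ is at least $\|u_k\|/(N+1)$. The mean of $m_{k+1}-m_k$ over $B$ is therefore at least $4^{-N}\|u_k\|/(N+1)$. Summing over $k$ proves (5.1). ∎

**5.2. Firmly nonexpansive operators.** The next algorithm projects only after plain iteration has moved far in a short time. When this fails to happen, continuing the iteration is enough.

**Algorithm 5.3.** Fix an integer $h\ge1$, and set $\tau=h\varepsilon r/2$ and $p_0=x_0$. At stage $k$, compute $Tp_k,T^2p_k,\dots$ successively.

① If there is a first $j\le h$ with $\|T^jp_k-p_k\|>\tau$, end the stage there and set
$$q_k=T^jp_k,\qquad K_k=\bigcap_{i\le k}\{y\mid\|y-q_i\|\le\|y-p_i\|\},\qquad p_{k+1}=P_{K_k}q_k .$$

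② Otherwise, continue to iterate $T$ indefinitely.

Since $T$ is nonexpansive, $\operatorname{Fix}T\subset K_k$. Hence the points at which $T$ is evaluated form a Fejér monotone sequence.

**Lemma 5.4.** *At most $N(1+18r^2/\tau^2)$ stages end through ①.*

*Proof.* Suppose that stages $0,\dots,M-1$ end in this way. Put
$$v_i=q_i-p_i,\qquad\pi_i=p_{i+1}-q_i,\qquad\alpha_i(y)=\|y-p_i\|^2-\|y-q_i\|^2 .$$
The projection inequality gives $\|p_{i+1}-z\|^2\le\|p_i-z\|^2-\|\pi_i\|^2$, whence $\sum_i\|\pi_i\|^2\le r^2$.

If $i<k<M$ and $y\in\{p_k,p_{k+1}\}$, then $y\in K_i$. Thus $0\le\alpha_i(y)\le\|y-p_i\|^2-\|y-p_{i+1}\|^2$, and
$$\sum_{i<k}\alpha_i(y)\le\|y-p_0\|^2\le4r^2.\tag{5.2}$$

Let $G$ be the Gram matrix of the unit vectors $v_i/\|v_i\|$. We have $v_k=p_{k+1}-p_k-\pi_k$ and
$$2\langle v_i,p_{k+1}-p_k\rangle=\alpha_i(p_{k+1})-\alpha_i(p_k).$$
As all $\|v_i\|$ exceed $\tau$, it follows for $i<k$ that
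$$|G_{ik}|\le\frac{\alpha_i(p_k)+\alpha_i(p_{k+1})}{2\tau^2}+\frac{\|\pi_k\|}\tau .$$
If $0\le a\le1$ and $a\le b+b'$ with $b,b'\ge0$, then $a^2\le b+ab'$, and so $a^2\le2b+b'^2$. Combining this with (5.2) gives $\sum_{i<k<M}G_{ik}^2\le9Mr^2/\tau^2$. Since $G$ has trace $M$ and rank at most $N$,
$$\frac{M^2}N\le\sum_{i,k}G_{ik}^2\le M+\frac{18Mr^2}{\tau^2}.\qquad∎$$

**Lemma 5.5.** *A stage of type ② reaches a residual at most $\varepsilon r$ within $h^2$ evaluations.*

*Proof.* Let $(y_k)$ be the iterates of that stage and set $d_k=y_k-y_{k+1}$. By firm nonexpansiveness,
$$\|y_{k+1}-y_{k+j+1}\|^2\le\|y_k-y_{k+j}\|^2-\|d_k-d_{k+j}\|^2 .$$
For $j\le h$ we have $\|y_0-y_j\|\le\tau$. Therefore $\|y_k-y_{k+j}\|\le\tau$ and $\sum_k\|d_k-d_{k+j}\|^2\le\tau^2$. The averages
$$\bar d_k=\frac1h\sum_{j=0}^{h-1}d_{k+j}=\frac{y_k-y_{k+h}}h$$
thus satisfy $\|\bar d_k\|\le\tau/h$ and, by convexity, $\sum_k\|d_k-\bar d_k\|^2\le\tau^2$. Hence $\|d_k\|\le2\tau/h=\varepsilon r$ for some $k<h^2$. ∎

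**Theorem 5.6.** *$\nu_{\mathfrak F}(\varepsilon)\le78N^{2/3}\varepsilon^{-4/3}$.*

*Proof.* If $N>1/\varepsilon$, use (1.3). Otherwise set $X=(N/\varepsilon^2)^{1/3}\ge N$ and $h=\lceil X\rceil\le2X$. By Lemmas 5.4 and 5.5, the number of evaluations is at most
$$Nh+\frac{72N}{h\varepsilon^2}+h^2\le78X^2.\qquad∎$$

**5.3. Consequences.** Theorems 4.6, 5.2, and 5.6, together with (1.3), determine the following exponents.

**Corollary 5.7.** *Consider the energy on $\mathbb R^N$, where $N=N(\varepsilon)\ge2$ and $\varepsilon\downarrow0$.*

(i) *If $N/\ln(1/\varepsilon)\to0$, then $\nu_{\mathfrak F}(\varepsilon)$ and $\nu_{\mathfrak B}(\varepsilon)$ are both $\varepsilon^{-1+o(1)}$.*

(ii) *If $N/\ln(1/\varepsilon)\to\infty$, then $\nu_{\mathfrak B}(\varepsilon)=\varepsilon^{-2+o(1)}$.*

(iii) *If $N/\ln(1/\varepsilon)\to\infty$ and $N=\varepsilon^{-o(1)}$, then $\nu_{\mathfrak F}(\varepsilon)=\varepsilon^{-4/3+o(1)}$.*

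*Remark 5.8.* These costs are due to monotonicity. If $T\in\mathfrak B$ and $\|x-Tx\|>\varepsilon r$, then the half-space $\{y\mid\langle y-x,x-Tx\rangle\le0\}$ contains the ball of center $z$ and radius $\varepsilon r$. Start from the ball of center $x_0$ and radius $2r$, and cut repeatedly through the centroid of the remaining set. Each cut multiplies the volume by at most $1-1/e$ [6], so (1.2) is reached after $O(N\ln(2/\varepsilon))$ evaluations. At the threshold of Theorem 4.6(iii), this is $O(\ln^4(2/\varepsilon))$, against $c\,\varepsilon^{-2}$ for every monotone algorithm.

*Remark 5.9.* We have not determined the base of the exponential, nor the order of $\nu_{\mathfrak F}$ when $N$ is a power of $1/\varepsilon$. Theorems 5.2 and 5.6 are proved only for the energy. The lower bounds require every evaluation point to belong to the monotone orbit, and they make no assertion about smaller classes of operators, such as $D$-projectors.
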